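# Heritability estimation of diseases without controls: an exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heritability of a disease is usually estimated by contrasting patients with healthy controls. Bonnet proved that the estimator of Golan, Lander and Rosset is consistent when both groups have sizes proportional to the number $N$ of markers. We determine how far the requirement on the smaller group can be relaxed. We work in the liability threshold model, with known prevalence $K$ and independent Gaussian genotypes of unknown means. Suppose that the study has about $aN$ cases and at most as many controls. We give an explicit threshold $a_c$, depending on $K$ and on the heritability $\eta$. If $a>a_c$, then $\eta$ can be estimated consistently without any control. If $a<a_c$, consistent estimation is possible exactly when the number of controls is of larger order than $\sqrt N$. For $K\le1/2$ we compute $a_c$ in closed form and attain it with one eigenvalue of the genetic relationship matrix of the cases. For a study made of the controls of a rare disease, the threshold is $K^{-2/(1+\eta)+o(1)}$, whereas the eigenvalue method needs $K^{-2+o(1)}$.

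## 1 Introduction

In the liability model of Falconer (1965), a disease occurs when an unobserved Gaussian trait exceeds a threshold. Its heritability $\eta$ is the share of the variance of this trait that is genetic. Golan et al. (2014) introduced a moment estimator of $\eta$, known as PCGC, which accounts for the oversampling of patients. Bonnet (2016) proved that it is consistent when the sample size is proportional to the number $N$ of markers and the proportion $P$ of cases is fixed in $(0,1)$. Approximate likelihood methods for the same design were later proposed by Weissbrod et al. (2019).

The signal used by PCGC is proportional to $P(1-P)$, so it disappears with either group. We ask whether this limitation belongs to the method or to the data.

Let us first recall what is known about sample sizes. In unselected samples with independent centred covariates, the strength of a regression signal can be estimated from order $\sqrt N$ observations and no fewer (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). These results need a response that varies across the sample. When only patients are observed and the population means of the genotypes are unknown, the sample mean is uninformative.

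Selection does leave another trace: it reduces the variance of the genetic value (Bulmer, 1971). Yuan et al. (2020) used the resulting correlations between markers to test for heterogeneity among cases, given estimates of the genetic effects. When the effects are unknown, this reduction is a negative spike in the covariance matrix. For Gaussian data, the point at which a spike produces an isolated eigenvalue is known (Baik and Silverstein, 2006), and reliable detection is impossible below it (Onatski et al., 2013; Perry et al., 2018). The genotypes of the cases are skewed, however, and may carry more information than their covariance. De et al. (2023) study tests for convex truncation of a Gaussian law of known mean and obtain orders of magnitude for the sample size.

Our main result is an exact condition for consistency, apart from the critical point itself, for independent Gaussian genotypes of unknown means. With about $aN$ cases and at most as many controls, either the number of controls must be of larger order than $\sqrt N$, or $a$ must exceed an explicit threshold $a_c$. For a disease of prevalence $K\le1/2$,

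$$a_c=\frac1{\eta^2k^2},$$

where $1-k$ is the variance of the liability among cases. The lower bound applies to all estimators. Gaussian genotypes satisfy Bonnet's moment assumptions, so it limits any extension of her theorem to unbalanced studies. Our positive results are proved for Gaussian genotypes only.

The variational formula behind $a_c$ was predicted with the replica method, for general laws with one non-Gaussian direction, by Reimann and Van den Broeck (1996). Barbier et al. (2019) proved its analogue for generalized linear models, where the law of the covariates does not depend on the signal. We prove it for selected samples, following the Hamilton–Jacobi point of view of Mourrat (2021). Contiguity up to a replica threshold was established for the spiked Wigner model by El Alaoui et al. (2020). Our argument for this step is different. It combines a second moment restricted to small overlaps, a quantity also studied by Bandeira et al. (2022), with reverse hypercontractivity.

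Section 2 sets out the model and Section 3 the estimators. The main theorem is in Section 4, and the threshold is evaluated in Section 5. Section 6 discusses the limits of the results, and Section 7 contains the proofs.

## 2 Model and definitions

### 2.1 Liability model

Write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard Gaussian density, distribution function and tail. Write $\gamma$ and $\gamma_N$ for the standard Gaussian laws on $\mathbb R$ and $\mathbb R^N$. The prevalence $K\in(0,1)$ is known, and $t$ is defined by $\bar\Phi(t)=K$.

An individual of the population has genotype $A=\mu+Z$, where $Z\sim\gamma_N$ and $\mu\in\mathbb R^N$ is unknown. The liability and the disease status are

$$l=Z\cdot u+e,\qquad Y=\mathbf 1_{\{l>t\}} .$$

Here $u\sim\mathcal N(0,\frac\eta N I_N)$ is shared by all individuals, $e\sim\mathcal N(0,1-\eta)$, and $Z,u,e$ are independent. The heritability is $\eta\in[0,1)$.

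### 2.2 Case-control study

Given $u$, we observe $n_1$ genotypes drawn conditionally on $Y=1$ and $n_0$ genotypes drawn conditionally on $Y=0$, all independently. We assume throughout that

$$N\to\infty,\qquad n_1/N\to a\in(0,\infty),\qquad 0\le n_0\le n_1. \tag{1}$$

Studies with more controls than cases are covered by changing the sign of $l$, which exchanges the groups and replaces $K$ by $1-K$.

Let $\mathbb M_\eta$ be the law of the genotype matrix after each column has been centred by its empirical mean. It does not depend on $\mu$. An estimator is a possibly randomized function of this centred matrix and of the labels. For consistency uniformly in $\mu$, this is no restriction (see the Appendix).

### 2.3 The threshold

Define

$$\lambda(\tau)=\frac{\phi(\tau)}{\bar\Phi(\tau)},\qquad k(\tau)=\lambda'(\tau)=\lambda(\tau)(\lambda(\tau)-\tau).$$

A standard Gaussian variable $T$ conditioned to exceed $t$ has mean $\lambda(t)$ and variance $1-k(t)$. We shall use the inequalities $0<k<1$ and $k'>0$ on $\mathbb R$, due to Sampford (1953).

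Let $s\in[0,1)$ and let $\xi\sim\gamma$ be independent of $T$. The variable $\sqrt s\,(T-\lambda(t))+\sqrt{1-s}\,\xi$ has the following density with respect to $\gamma$:

$$f_s(x)=\frac1K\,\Phi\!\left(\frac{\sqrt s\,x+s\lambda(t)-t}{\sqrt{1-s}}\right)\exp\!\left(-\sqrt s\,\lambda(t)x-\frac{s\lambda(t)^2}2\right). \tag{2}$$

Set

$$\Psi(s)=\int f_s\log f_s\,d\gamma,\qquad J(q)=\frac{-q-\log(1-q)}2,$$

and

$$a_c(\eta,K)=\inf_{0<q<1}\frac{J(q)}{\Psi(\eta q)},\qquad \mathcal F(a,\eta)=\max_{0\le q<1}\{a\Psi(\eta q)-J(q)\}, \tag{3}$$

with $a_c(0,K)=\infty$. Thus $\mathcal F(a,\eta)=0$ if $a\le a_c(\eta,K)$, and $\mathcal F(a,\eta)>0$ otherwise.

## 3 Heritability estimators

### 3.1 Comparing cases with controls

Let $D$ be the mean genotype of the cases minus that of the controls. Up to its diagonal terms and its normalization, the numerator of PCGC is $\|D\|^2$. We use the corresponding estimator

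$$\hat\eta^{\rm mean}=\frac{K^2(1-K)^2}{\phi(t)^2}\left(\|D\|^2-\frac N{n_0}-\frac N{n_1}\right).$$

### 3.2 A spectral estimator from the cases

Suppose that $n_1>N$ and put $y=N/n_1$. Let $\mathbf Z$ be the genotype matrix of the cases, with empirically centred and normalized columns. Let $\mathbf G_N=\mathbf Z\mathbf Z'/N$ be their genetic relationship matrix, as in Bonnet (2016). Let $\ell$ be $y$ times its smallest nonzero eigenvalue, and define

$$\hat\eta^{\rm spec}=\frac{1+y-\ell+\sqrt{\big((1+y-\ell)^2-4y\big)_+}}{2k(t)} .$$

This estimator uses neither the population means nor the population variances of the markers.

### 3.3 A likelihood estimator from the cases

Let $f_s^0$ be given by (2) with $\Phi(\cdot)/K$ replaced by $\bar\Phi(\cdot)/(1-K)$. It is the density of $\sqrt s\,(T^0-\lambda(t))+\sqrt{1-s}\,\xi$, where $T^0$ is standard Gaussian conditioned on $T^0\le t$.

We define an auxiliary law $\mathbb P_\eta$ as follows. Draw $\theta^\star$ uniformly on the unit sphere of $\mathbb R^N$. Then draw independently $n_1$ rows with density $f_\eta(\theta^\star\cdot z)$ and $n_0$ rows with density $f^0_\eta(\theta^\star\cdot z)$, with respect to $\gamma_N$. Only the rows $Z_i$ are observed. The law $\mathbb P_0$ is standard Gaussian, and

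$$L_\eta=\frac{d\mathbb P_\eta}{d\mathbb P_0}=\int\prod_{\rm cases}f_\eta(\theta\cdot Z_i)\prod_{\rm controls}f^0_\eta(\theta\cdot Z_i)\,d\theta , \tag{4}$$

where $d\theta$ is the uniform probability on the sphere.

For the estimator, discard the controls. Let $\bar A$ be the mean genotype of the cases, draw an independent $\zeta\sim\gamma_N$, and put $\tilde A_i=A_i-\bar A+\zeta/\sqrt{n_1}$. Define

$$\hat{\mathcal F}=\max_{s\in\{0,\frac1N,\dots,\frac{N-1}N\}}\frac1N\log L_s(\tilde A),\qquad \hat\eta^{\rm lik}=\inf\{s\in[0,1):\mathcal F(n_1/N,s)\ge\hat{\mathcal F}\},$$

with $\inf\emptyset=1$.

## 4 Consistency threshold

Two sequences of laws are mutually contiguous if the same sequences of events have probability tending to zero under both.

**Theorem 1.** *Consider the model of Section 2 under (1), with $K\in(0,1)$ and $\eta\in(0,1)$.*

1. *If $n_0=O(\sqrt N)$ and $a<a_c(\eta,K)$, then $\mathbb M_\eta$ and $\mathbb M_0$ are mutually contiguous. Consequently, when $n_0=O(\sqrt N)$, no estimator is consistent at two distinct points of the interval $\{s\in[0,1):a<a_c(s,K)\}$.*
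2. *If $n_0/\sqrt N\to\infty$, then $\hat\eta^{\rm mean}\to\eta$ in probability.*
3. *If $a>a_c(\eta,K)$, then $\hat\eta^{\rm lik}\to\eta$ in probability, even when $n_0=0$.*

Part 2 is an elementary form of the known $\sqrt N$ phenomenon, included to complete the picture. Parts 1 and 3 rest on four lemmas, in which $\eta\in(0,1)$ is fixed.

**Lemma 1.** *The law $\mathbb M_\eta$ and the law of the centred matrix under $\mathbb P_\eta$ are mutually contiguous. If $n_0=0$, the law of $\tilde A$ is contiguous with respect to $\mathbb P_\eta$.*

**Lemma 2.** *Let $B$ be a standard Brownian motion conditioned on $B_1>t$, and let $\tau_s=(t-B_s)/\sqrt{1-s}$. Then $\Psi$ is $C^2$ on $[0,1)$, $\Psi(0)=\Psi'(0)=0$, and*

$$\Psi''(s)=\mathbb E[k(\tau_s)^2]\,J''(s). \tag{5}$$

*Moreover $a_c(\cdot,K)$ is positive, continuous and nonincreasing on $(0,1)$, and $a_c(\eta,K)\le(\eta k(t))^{-2}$.*

**Lemma 3.** *If $n_0=0$, then $N^{-1}\log L_\eta\to\mathcal F(a,\eta)$ in $L^2(\mathbb P_\eta)$.*

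**Lemma 4.** *If $n_0=O(\sqrt N)$ and $a<a_c(\eta,K)$, then $\mathbb P_\eta$ and $\mathbb P_0$ are mutually contiguous.*

## 5 Value of the threshold

For the cases of a disease that affects at most half of the population, skewness does not lower the threshold at all.

**Theorem 2.** *Let $\eta\in(0,1)$. If $K\le1/2$, then*

$$a_c(\eta,K)=\frac1{\eta^2k(t)^2}.$$

*For every $K\in(0,1)$, in the model of Section 2 under (1), $\hat\eta^{\rm spec}\to\eta$ in probability whenever $a\eta^2k(t)^2>1$.*

For example, $K=0.01$ gives $k(t)\approx0.903$. The threshold is then about $1.9N$ cases if $\eta=0.8$, and about $4.9N$ cases if $\eta=0.5$.

The closed form fails for a study made of the controls of a rare disease. By the symmetry of Section 2.2, the threshold of such a study is $a_c(\eta,1-K)$, and its spectral threshold is $(\eta k(-t))^{-2}$.

**Theorem 3.** *Fix $\eta\in(0,1)$. As $K\to0$,*

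$$a_c(\eta,1-K)=K^{-\frac2{1+\eta}+o(1)},\qquad \frac1{\eta^2k(-t)^2}=K^{-2+o(1)} .$$

The likelihood estimator can therefore succeed with an arbitrarily small fraction of the sample size at which an eigenvalue leaves the bulk.

## 6 Discussion

In this model the number of controls needed takes only two forms. Below $a_c$ it must be of larger order than $\sqrt N$, which a comparison of means already achieves. Above $a_c$ it is zero. Since $k(t)<1$, dispensing with controls for a disease with $K\le1/2$ always requires more cases than markers.

We have not treated the critical point $a=a_c$, discrete genotypes or correlated markers. The last restriction matters in practice, because the spectral estimator attributes a small eigenvalue to selection. Finally, $\hat\eta^{\rm lik}$ involves integrals in dimension $N$. We do not know whether a polynomial-time estimator can be consistent between the two thresholds of Theorem 3.

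## 7 Proofs

Throughout, $\beta=\eta k(t)$, and $C$ denotes constants that do not depend on $N$. The functions $f_\eta$, $f_\eta^0$ and their derivatives are bounded by $Ce^{C|x|}$, so they belong to every $L^p(\gamma)$ with $p<\infty$.

Let $c_j$ be the coefficients of $f_\eta$ in the orthonormal Hermite basis. For standard Gaussian variables $\xi,\xi'$ with correlation $x$,

$$\mathbb E f_\eta(\xi)f_\eta(\xi')=\kappa(x):=\sum_{j\ge0}c_j^2x^j,\qquad c_0=1,\quad c_1=0,\quad c_2^2=\beta^2/2. \tag{6}$$

The values of $c_1$ and $c_2$ come from the mean $0$ and variance $1-\beta$ of the law $f_\eta\,d\gamma$. The function $\kappa$ is Lipschitz on $[-1,1]$, since $\sum_j jc_j^2=\int (f_\eta')^2d\gamma$. We also use the Ornstein–Uhlenbeck identity

$$\mathbb E f_\eta(\sqrt q\,x+\sqrt{1-q}\,\xi)=f_{\eta q}(x),\qquad 0\le q\le1. \tag{7}$$

Both sides are the density of $\sqrt q\,X+\sqrt{1-q}\,\xi$ when $X$ has density $f_\eta$.

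### 7.1 Proof of Lemma 1

Put $\theta^\star=u/\|u\|$, which is uniform and independent of $\|u\|$. Given $u$, the observed genotypes can be written

$$A_i=\mu+X_i\theta^\star+(I-\theta^\star\theta^{\star\prime})G_i, \tag{8}$$

where $G_i\sim\gamma_N$ and all the $X_i,G_i$ are independent. The Lebesgue density of $X_i$ is

$$\frac{\phi(x)}{\Phi(\mp t')}\,\Phi\!\left(\pm\frac{\sqrt{\eta'}x-t'}{\sqrt{1-\eta'}}\right),\qquad \eta'=\frac{\|u\|^2}{\|u\|^2+1-\eta},\quad t'=\frac t{\sqrt{\|u\|^2+1-\eta}},$$

with the upper signs for cases. We have $(\eta',t')-(\eta,t)=O_p(N^{-1/2})$.

Add a location parameter to these families. Their log-densities are smooth, with parameter derivatives locally bounded by $C(1+x^2)$, and their tails are sub-Gaussian. They are therefore differentiable in quadratic mean. For $O(N)$ observations, changing the parameters by $O(N^{-1/2})$ gives mutually contiguous laws (van der Vaart, 1998, Lemma 7.6, Theorem 7.2 and Example 6.5). Since this holds along every bounded sequence of local parameters, it also holds for tight mixtures of them.

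We may thus replace $(\eta',t')$ by $(\eta,t)$. Subtracting $\mu+\sqrt\eta\,\lambda(t)\theta^\star$ from every row then gives the law $\mathbb P_\eta$ and leaves the centred matrix unchanged. This proves the first assertion.

For the second, it suffices to consider $\tilde A$ built from data of law $\mathbb P_\eta$. Write $n=n_1$, and let $X$ be the vector of components of these data along $\theta^\star$. Given $\theta^\star$, the components of the $\tilde A_i$ orthogonal to $\theta^\star$ are independent standard Gaussian vectors. They are independent of the components along $\theta^\star$, which are

$$\tilde X=X-V\mathbf 1/\sqrt n,\qquad V=\sqrt n\,\bar X-\zeta\cdot\theta^\star .$$

The variable $V$ is tight, and its density given $X$ is at most $1$. For all Borel sets $E_n$ and all $M>0$,

$$\mathbb P(\tilde X\in E_n)\le\mathbb P(|V|>M)+\int_{-M}^M\mathbb P(X-v\mathbf 1/\sqrt n\in E_n)\,dv .$$

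If $\mathbb P(X\in E_n)\to0$, the integrand tends to zero by contiguity of local shifts. Dominated convergence, followed by $M\to\infty$, completes the proof. ∎

### 7.2 Proof of Lemma 2

Let $h(s,x)=\bar\Phi((t-x)/\sqrt{1-s})$ and $g=\partial_x\log h$. The law of $B_s$ has density $h(s,\cdot)/K$ with respect to $\mathcal N(0,s)$. By Girsanov's theorem, $dB_s=g(s,B_s)\,ds+dW_s$ for a Brownian motion $W$. Since $\partial_sh+\frac12\partial_x^2h=0$, Itô's formula gives

$$d\log h(s,B_s)=g\,dW_s+\tfrac12g^2ds,\qquad dg(s,B_s)=-\frac{k(\tau_s)}{1-s}\,dW_s,\qquad g(0,0)=\lambda(t).$$

The variable $B_s/\sqrt s$ has the law of $\sqrt s\,T+\sqrt{1-s}\,\xi$. Centring a law lowers its entropy relative to $\gamma$ by half its squared mean. Hence

$$\Psi(s)=\frac12\int_0^s\big(\mathbb E g(r,B_r)^2-\lambda(t)^2\big)dr=\frac12\int_0^s\!\!\int_0^r\frac{\mathbb E k(\tau_v)^2}{(1-v)^2}\,dv\,dr .$$

As $J''(s)=1/(2(1-s)^2)$, this proves (5). In particular, $\Psi$ is convex and strictly increasing.

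The ratio $\Psi(\eta q)/J(q)$ extends continuously to $(\eta,q)\in(0,1)\times[0,1]$, with value $\eta^2k(t)^2$ at $q=0$ and $0$ at $q=1$. Its maximum over $q$ is $1/a_c(\eta,K)$, and the remaining assertions follow. ∎

### 7.3 Proof of Lemma 3

Write $n=n_1$, $f=f_\eta$ and $H(q)=\Psi(\eta q)$. The function $H$ is convex, increasing and $C^2$ on $[0,1]$.

#### 7.3.1 An additional observation

Suppose that we also observe $W_r=r\sqrt N\theta^\star+B_r$, where $B$ is now an independent standard Brownian motion in $\mathbb R^N$. Define

$$L_{j,r}=\int\prod_{i\le j}f(\theta\cdot Z_i)\,e^{\sqrt N\theta\cdot W_r-Nr/2}\,d\theta,\qquad F(j,r)=\frac1N\mathbb E\log L_{j,r}.$$

Let $\langle\cdot\rangle$ denote the posterior law of $\theta^\star$ given $Z_1,\dots,Z_j$ and $(W_s)_{s\le r}$. Write $m=m_{j,r}$ for its mean and $\Sigma$ for its covariance, and put $q(j,r)=\mathbb E\|m\|^2\in[0,1]$. Since $m$ is a martingale in each of $j$ and $r$, the function $q$ is nondecreasing in both.

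For fixed $j$, the innovation $\tilde B_r=W_r-\sqrt N\int_0^rm_{j,s}\,ds$ is a Brownian motion. Itô's formula gives the usual filtering equations

$$d\log L_{j,r}=\sqrt N\,m\cdot d\tilde B_r+\tfrac N2\|m\|^2dr,\qquad dm=\sqrt N\,\Sigma\,d\tilde B_r. \tag{9}$$

Therefore $\partial_rF=q/2$ and $\partial_rq=N\,\mathbb E\operatorname{tr}\Sigma^2$. For an interval $I$ of length $h$ and any $w>0$, monotonicity of $q$ gives

$$\frac1h\int_I\partial_rq\,dr\le\frac1h,\qquad \frac1h\int_I\big(q(j,r+w)-q(j,r)\big)dr\le\frac wh. \tag{10}$$

*Initial value.* Put $\psi(r)=\max_q\{rq/2-J(q)\}=(r-\log(1+r))/2$. The vector $W_r/\sqrt r$ has covariance $(1+r)I$. Thus $NF(0,r)-N\psi(r)$ is its entropy relative to $\mathcal N(0,(1+r)I)$. Couple $\theta^\star=G/\|G\|$ with $G\sim\gamma_N$. By joint convexity, this relative entropy is at most $\frac r2\mathbb E(\sqrt N-\|G\|)^2\le r$. Hence

$$\psi(r)\le F(0,r)\le\psi(r)+r/N. \tag{11}$$

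*Increments.* Given the current observations, $Z_{j+1}$ has density $p(z)=\langle f(\theta\cdot z)\rangle$ with respect to $\gamma_N$. So

$$\Delta(j,r):=N\big(F(j+1,r)-F(j,r)\big)=\mathbb E\int p\log p\,d\gamma_N .$$

By Jensen's inequality, $0\le\Delta\le H(1)$, and $\Delta$ is nondecreasing in $j$ and $r$.

*Variance.* By rotation invariance, the law of $L_{j,r}$ given $\theta^\star$ does not depend on $\theta^\star$. Apply the Efron–Stein inequality conditionally on $\theta^\star$. Deleting one row changes $\log L_{j,r}$ by a variable whose second moment has the form $\mathbb E\int p\log^2p\,d\gamma_N\le C(1+\int f^2d\gamma)$. Also, $\log L_{j,r}$ is $\sqrt N$-Lipschitz in $W_r$, so the Gaussian Poincaré inequality bounds the contribution of $W_r$ by $Nr$. Thus

$$\operatorname{Var}(\log L_{j,r})\le Cj+Nr. \tag{12}$$

It remains to prove that $F(n,0)\to\mathcal F(a,\eta)$.

#### 7.3.2 Effect of one more case

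We first show that

$$\big|\Delta(j,r)-\mathbb EH(\|m\|^2)\big|\le C\big(\partial_rq(j,r)/N\big)^{1/16}. \tag{13}$$

Let $\bar p(z)=\int f(m\cdot z+\sqrt{1-\|m\|^2}\,x)\,d\gamma(x)$. By (7), $\int\bar p\log\bar p\,d\gamma_N=H(\|m\|^2)$. For independent posterior draws $\theta,\theta'$, identity (6) gives

$$\int(p-\bar p)^2d\gamma_N=\langle\kappa(\theta\cdot\theta')\rangle-2\langle\kappa(\theta\cdot m)\rangle+\kappa(\|m\|^2).$$

Both $\theta\cdot\theta'$ and $\theta\cdot m$ have posterior mean $\|m\|^2$. Their posterior variances are at most $2m'\Sigma m+\operatorname{tr}\Sigma^2\le3(\operatorname{tr}\Sigma^2)^{1/2}$. Since $\kappa$ is Lipschitz, the last display is at most $C(\operatorname{tr}\Sigma^2)^{1/4}$.

For $x,y\ge0$,

$$|x\log x-y\log y|\le C\big(|x-y|^{1/2}+|x-y|(x+y)\big).$$

The $L^2$ norms of $p$ and $\bar p$ are at most that of $f$. Their entropies therefore differ by at most $C(\operatorname{tr}\Sigma^2)^{1/16}$, and Jensen's inequality gives (13).

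Next we show that, for fixed $h,R>0$,

$$\Delta(j,r)\le H\big(q(j,r+h)\big)+o(1)\qquad\text{uniformly in }j\le n,\ r\le R. \tag{14}$$

Take $w=N^{-1/4}$ and $s\le R+h$. By (9),

$$\frac1w\int_s^{s+w}\|m_{j,v}\|^2dv=\frac2{Nw}\log\frac{L_{j,s+w}}{L_{j,s}}-\frac2{w\sqrt N}\int_s^{s+w}m\cdot d\tilde B .$$

By (12), the right side has standard deviation $O(N^{-1/4})$. By the martingale property and $\|m\|\le1$, the left side differs from $\|m_{j,s}\|^2$ by at most $2(q(j,s+w)-q(j,s))^{1/2}$ in $L^2$. Consequently

$$\mathbb EH(\|m_{j,s}\|^2)\le H(q(j,s))+CN^{-1/4}+C\big(q(j,s+w)-q(j,s)\big)^{1/2}.$$

Combine this with (13) and average over $s\in[r,r+h]$. The errors tend to zero by (10) and Jensen's inequality. Since $\Delta(j,r)\le\Delta(j,s)$ and $q(j,s)\le q(j,r+h)$ on this interval, (14) follows.

#### 7.3.3 Lower bound

Fix $q_0\in[0,1)$ and $\delta>0$, and put $v=2H'(q_0)$. For $x\in[0,\delta]$ let $r_j=x+v(n-j)/N$. Convexity gives $H(q)\ge H(q_0)+v(q-q_0)/2$. Using (13) and $\partial_rF=q/2$, we obtain

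$$\begin{aligned}N\big(F(j+1,r_{j+1})-F(j,r_j)\big)&\ge\Delta(j,r_{j+1})-\tfrac v2q(j,r_j)\\&\ge H(q_0)-\tfrac v2q_0-\tfrac v2\big(q(j,r_j)-q(j,r_{j+1})\big)-C\big(\partial_rq(j,r_{j+1})/N\big)^{1/16}.\end{aligned}$$

By (10), the averages over $x$ of the last two terms tend to zero uniformly in $j$. We also have $F(n,0)\ge F(n,x)-\delta/2$, and (11) gives $F(0,r_0)\ge vnq_0/(2N)-J(q_0)$. Summing over $j$ and averaging over $x$ yields

$$\liminf F(n,0)\ge aH(q_0)-J(q_0)-\delta/2 .$$

Hence $\liminf F(n,0)\ge\mathcal F(a,\eta)$.

#### 7.3.4 Upper bound

Fix $\varepsilon\in(0,1)$. Let $\mathcal Q=\{0,\varepsilon,2\varepsilon,\dots\}\cap[0,1)$ and $M=4H'(1)+1$. Define

$$S(\alpha,r)=\varepsilon\log\sum_{x\in\mathcal Q}\exp\frac{\alpha H(x)+rx/2-J(x)}\varepsilon+\varepsilon r+M\varepsilon\alpha .$$

Let $\bar q$ be the mean of $x$ under weights proportional to the terms of this sum. By convexity of $H$,

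$$\partial_rS=\frac{\bar q}2+\varepsilon,\qquad\partial_\alpha S\ge H(\bar q)+M\varepsilon,\qquad\partial_r^2S\le\frac1{4\varepsilon},\qquad\partial_\alpha^2S\le\frac{H(1)^2}\varepsilon. \tag{15}$$

We claim that, for large $N$, $F(j,r)\le S(j/N,r)$ for all $j\le n$ and $r\ge0$.

Rounding the maximizer in $\psi(r)$ down to $\mathcal Q$ shows that $S(0,r)\ge\psi(r)+\varepsilon r/2$. For $N\ge4/\varepsilon$, (11) and $\Delta\le H(1)$ then give

$$F(j,r)-S(j/N,r)\le jH(1)/N-\varepsilon r/4 .$$

If the claim fails, this difference has a positive maximum at a point $(j,r)$ with $j\ge1$ and $r\le R:=4(a+1)H(1)/\varepsilon$. Evaluate $\bar q$ at $(j/N,r)$.

Compare $(j,r)$ with $(j,r+\varepsilon^2)$. By maximality and (15), the average of $q(j,\cdot)$ on $[r,r+\varepsilon^2]$ is at most $\bar q+3\varepsilon$. By monotonicity, this average is at least $(1-\varepsilon)q(j,r+\varepsilon^3)$. Therefore

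$$q(j-1,r+\varepsilon^3)\le q(j,r+\varepsilon^3)\le\bar q+4\varepsilon ,$$

and (14) gives

$$\Delta(j-1,r)\le H(\bar q)+4\varepsilon H'(1)+o(1).$$

Now compare $(j,r)$ with $(j-1,r)$. By maximality and (15),

$$\Delta(j-1,r)\ge H(\bar q)+M\varepsilon-o(1).$$

These bounds are incompatible for large $N$, which proves the claim. It follows that

$$\limsup F(n,0)\le S(a,0)\le\mathcal F(a,\eta)+\varepsilon\log(1+1/\varepsilon)+M\varepsilon a .$$

Letting $\varepsilon\to0$ completes the proof. ∎

### 7.4 Proof of Lemma 4

The ordinary second moment method cannot reach the threshold of Theorem 2. Because $c_3\ne0$, its exponent $a\log\kappa(x)+\frac12\log(1-x^2)$ is positive for some $x>0$ when $a$ is just below $\beta^{-2}$. We use Lemma 3 to discard large overlaps first.

**Step 1: the posterior overlap vanishes.** Choose $a'\in(a,a_c(\eta,K))$ and let $n'=\lfloor a'N\rfloor$. Consider the auxiliary model with $n'$ cases and $n_0$ controls. Its entropy relative to the standard Gaussian law is $o(N)$. Indeed the cases contribute $o(N)$ by Lemma 3, and by convexity each control adds at most $\int f^0_\eta\log f^0_\eta\,d\gamma$.

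Apply the chain rule in the other order, with the controls first. The contributions of the successive cases are nonnegative and nondecreasing, so that of case $n_1+1$ is at most $o(N)/(n'-n_1)$. Let $\langle\cdot\rangle$ now be the posterior given $n_1$ cases and $n_0$ controls, and let $p(z)=\langle f_\eta(\theta\cdot z)\rangle$. We have shown that $\mathbb E\int p\log p\,d\gamma_N\to0$.

By Pinsker's inequality, $\mathbb E\int|p-1|\,d\gamma_N\to0$. Also $\int p^4d\gamma_N\le\int f_\eta^4d\gamma$, so Hölder's inequality gives

$$\mathbb E\int(p-1)^2d\gamma_N=\sum_{j\ge2}c_j^2\,\mathbb E\langle(\theta\cdot\theta')^j\rangle\longrightarrow0 .$$

Every term is nonnegative, because $\langle(\theta\cdot\theta')^j\rangle=\|\langle\theta^{\otimes j}\rangle\|^2$. Since $c_2\ne0$, and $\theta^\star$ is itself a posterior draw given the data,

$$\mathbb E\langle(\theta\cdot\theta^\star)^2\rangle=\mathbb E\langle(\theta\cdot\theta')^2\rangle\to0. \tag{16}$$

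**Step 2: $\mathbb P_\eta$ is contiguous with respect to $\mathbb P_0$.** Let $L^\varepsilon$ be the integral (4) restricted to $|\theta\cdot\theta^\star|\le\varepsilon$. By (16), $L^\varepsilon/L_\eta\to1$ in probability for every fixed $\varepsilon>0$.

Define $\kappa^0$ from $f^0_\eta$ as in (6), and let $\rho$ be one coordinate of a uniform unit vector. Under the joint law of $\theta^\star$ and the data,

$$\mathbb EL^\varepsilon=\mathbb E\big[\mathbf 1_{\{|\rho|\le\varepsilon\}}\kappa(\rho)^{n_1}\kappa^0(\rho)^{n_0}\big].$$

We have $0\le\kappa(x)\le1+\beta^2x^2/2+C|x|^3$ and $0\le\kappa^0(x)\le1+C|x|$. The density of $\rho$ is at most $C\sqrt Ne^{-(N-3)x^2/2}$. Hence

$$\mathbb EL^\varepsilon\le C\int_{\mathbb R}\exp\left(-\frac{z^2}2\Big(1-\frac3N-\frac{n_1}N(\beta^2+C\varepsilon)\Big)+C\frac{n_0}{\sqrt N}|z|\right)dz .$$

By Lemma 2, $a\beta^2<1$. As $n_0=O(\sqrt N)$, the integral stays bounded if $\varepsilon$ is small enough. Thus $L^\varepsilon$, and then $L_\eta$, is tight under $\mathbb P_\eta$. Contiguity follows from the inequality $\mathbb P_\eta(E)\le\mathbb P_\eta(L_\eta>M)+M\,\mathbb P_0(E)$.

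**Step 3: the converse.** We use the two-function form of the reverse hypercontractive inequality of Borell (1982); see also Mossel et al. (2013). Let $Z,G$ be independent standard Gaussian vectors of any dimension, let $0<\varrho<1$, and put $Z^\varrho=\varrho Z+\sqrt{1-\varrho^2}\,G$. Then, for all Borel sets $E_0,E$,

$$\mathbb P(Z\in E_0,\ Z^\varrho\in E)\ge\big(\mathbb P(Z\in E_0)\,\mathbb P(Z\in E)\big)^{1/(1-\varrho)} .$$

By continuity of $a_c$, choose $\eta_1\in(\eta,1)$ with $a<a_c(\eta_1,K)$, and put $\varrho=\sqrt{\eta/\eta_1}$. By the probabilistic definitions of $f_s$ and $f_s^0$, the operation $Z\mapsto Z^\varrho$ sends $\mathbb P_{\eta_1}$ to $\mathbb P_\eta$.

The event $E_0=\{L_{\eta_1}\ge1/2\}$ has $\mathbb P_{\eta_1}$-probability at least $1/2$. Step 2, applied to $\eta_1$, gives $\liminf\mathbb P_0(E_0)>0$. For every event $E$,

$$\mathbb P_\eta(E)=\mathbb E_0\big[L_{\eta_1}(Z)\mathbf 1_E(Z^\varrho)\big]\ge\tfrac12\big(\mathbb P_0(E_0)\,\mathbb P_0(E)\big)^{1/(1-\varrho)} .$$

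So $\mathbb P_0$ is contiguous with respect to $\mathbb P_\eta$. ∎

### 7.5 Proof of Theorem 1

*Part 1.* Contiguity is preserved by centring the matrix, so Lemmas 1 and 4 give the first assertion. An estimator that converges to a constant at one point of the stated interval then converges to the same constant at every other point.

*Part 2.* Let $\bar X_1$ and $\bar X_0$ be the group means of the $X_i$ in (8). Then

$$\|D\|^2=(\bar X_1-\bar X_0)^2+\Big(\frac1{n_0}+\frac1{n_1}\Big)\chi^2_{N-1}.$$

The first term converges in probability to $\eta\phi(t)^2/(K^2(1-K)^2)$. The second equals $N/n_0+N/n_1+O_p(\sqrt N/n_0)$.

*Part 3.* By Lemma 1, we may suppose that $\tilde A$ has law $\mathbb P_\eta$ with $n_0=0$. Markov's inequality gives $\mathbb P_\eta(L_s>N^2L_\eta)\le N^{-2}$ at each of the $N$ grid points.

For the grid point $s$ nearest to $\eta$, differentiability in quadratic mean bounds the Hellinger distance between $\mathbb P_s$ and $\mathbb P_\eta$ by $C\sqrt{n_1}/N$. Hence $L_s/L_\eta\to1$ in probability. With Lemma 3, these two facts show that $\hat{\mathcal F}\to\mathcal F(a,\eta)$ in probability, and this limit is positive.

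The function $\mathcal F$ is continuous, and nondecreasing in its second argument. Where it is positive, the maximum in (3) is attained at some $q>0$, so it is strictly increasing there. Thus $\mathcal F(a,s)<\mathcal F(a,\eta)<\mathcal F(a,s')$ whenever $s<\eta<s'$. This proves that $\hat\eta^{\rm lik}\to\eta$. ∎

### 7.6 Proof of Theorem 2

#### 7.6.1 The threshold for $K\le1/2$

We shall prove that, for $t\ge0$,

$$\mathbb E\,k(\tau_s)^2\le k(t)^2,\qquad 0\le s<1. \tag{17}$$

By (5), this gives $\Psi\le k(t)^2J$. The series $J(q)=\sum_{j\ge2}q^j/(2j)$ shows that $J(\eta q)\le\eta^2J(q)$. Hence $a_c\ge\beta^{-2}$, and Lemma 2 gives the reverse inequality.

Put $x(\tau)=1/\bar\Phi(\tau)$, and define an increasing function $U$ on $(1,\infty)$ by $U(x(\tau))=k(\tau)^2$. Since $B_s$ has density $\bar\Phi(\tau_s)/K$ with respect to $\mathcal N(0,s)$,

$$\mathbb E\,x(\tau_s)=1/K=x(t).$$

To prove (17), it is therefore enough to show that $U$ lies below its tangent at every point $x_0\ge2$.

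*Concavity for $\tau\ge-0.7$.* Let $d=\lambda-\tau$ and $v=1-k$. These are the mean and variance of the excess over $\tau$ of a standard Gaussian variable conditioned to exceed $\tau$. Both are decreasing in $\tau$. Differentiation gives

$$\frac{x''}{x'}=2\lambda-\tau,\qquad k'=k\Big(d-\frac vd\Big),\qquad k''=(2\lambda-\tau)k'-2kv .$$

So $U''$ has the sign of

$$(k^2)''-(2\lambda-\tau)(k^2)'=2k^2v\big((r-1/r)^2-2\big),\qquad r=d/\sqrt v .$$

Since $k'>0$, we have $r>1$. This expression is thus negative whenever $r\le1.9$.

For $\tau\ge0$, the excess has a decreasing density on $[0,\infty)$. It is then a mixture of uniform laws on intervals $[0,b]$, so its second moment is at least $4d^2/3$. This gives $r\le\sqrt3$.

For $-0.7\le\tau\le0$, we use $\lambda(-0.7)=\phi(0.7)/\Phi(0.7)<0.42$. By monotonicity,

$$r\le\frac{d(-0.7)}{\sqrt{v(0)}}<\frac{1.12}{\sqrt{1-2/\pi}}<1.9 .$$

Hence $U$ is concave on $[x(-0.7),\infty)$, and on this range it lies below the tangent at $x_0$.

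*The range $\tau\le-0.7$.* Here $k(\tau)^2\le(0.42\times1.12)^2<0.23$. On the other hand, $U(2)=4/\pi^2$ and $U'(2)=\frac2\pi(\frac4\pi-1)$. The tangent at $2$ therefore takes at $x=1$ the value

$$\frac2\pi-\frac4{\pi^2}>0.23 .$$

By concavity, the value at $1$ of the tangent at $x_0$ is nondecreasing in $x_0\ge2$. All these tangents have positive slope, so they exceed $0.23$ on $(1,\infty)$. This proves (17).

#### 7.6.2 The spectral estimator

We use the following case of Theorem 1.1 of Baik and Silverstein (2006). Consider $n$ independent centred Gaussian vectors in $\mathbb R^N$ with covariance $\operatorname{diag}(1-\beta,1,\dots,1)$, where $0<\beta<1$ and $N/n\to y\in(0,1)$. The smallest eigenvalue of their sample covariance matrix converges to

$$(1-\beta)(1-y/\beta)\quad\text{if }\beta>\sqrt y,\qquad\qquad(1-\sqrt y)^2\quad\text{otherwise}. \tag{18}$$

Suppose that $a>1$, which holds whenever $a\beta^2>1$. Write the centred matrix of the cases in an orthonormal basis of $\mathbb R^N$ starting with $\theta^\star$, and in an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{n_1}$. By (8), its first column has squared norm $\sum_i(X_i-\bar X)^2=n_1(1-\beta+o_p(1))$. Its other entries are independent standard Gaussian variables, independent of the first column.

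Multiplying on the left by an independent uniform orthogonal matrix preserves the singular values and makes the direction of the first column uniform. The result is a Gaussian data matrix as in (18), with its first column multiplied by $1+o_p(1)$. This factor changes each singular value by a factor $1+o_p(1)$. So (18) holds for the sample covariance of the cases, with $y=1/a$.

Next, (8) gives $A_{ij}-\mu_j=G_{ij}+\theta^\star_j(X_i-\theta^\star\cdot G_i)$, and $\max_j|\theta_j^\star|\to0$ in probability. By chi-square concentration, the empirical variances of the $N$ markers tend to $1$ uniformly. Normalizing the columns therefore does not change the limit (18).

Finally, $\ell$ is the smallest eigenvalue of $\mathbf Z'\mathbf Z/n_1$. If $a\beta^2>1$, we obtain $1+y-\ell\to\beta+y/\beta$. Since $\beta>y/\beta$, the larger root of $z^2-(\beta+y/\beta)z+y$ is $\beta$. Hence $k(t)\hat\eta^{\rm spec}\to\beta$. ∎

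### 7.7 Proof of Theorem 3

Here $K\to0$, so $t\to\infty$ and $\phi(t)=K^{1+o(1)}$. The second assertion follows from $k(-t)=\frac{\phi(t)}{1-K}\big(\frac{\phi(t)}{1-K}+t\big)=K^{1+o(1)}$.

In the rest of this proof, $\Psi$, $f_s$ and $\kappa$ refer to prevalence $1-K$. Fix $s\in(0,1)$. Before centring, the density in (2) is

$$g_s(x)=\frac1{1-K}\,\Phi\!\left(\frac{\sqrt s\,x+t}{\sqrt{1-s}}\right)\in[0,2],$$

and its mean is $b=\sqrt s\,\phi(t)/(1-K)=K^{1+o(1)}$. For standard Gaussian variables $\xi,\xi'$ with correlation $s$,

$$\int(g_s-1)^2d\gamma=\frac{\mathbb P(\xi>t,\ \xi'>t)-K^2}{(1-K)^2}=K^{\frac2{1+s}+o(1)}. \tag{19}$$

The last equality is the Gaussian tail estimate $\log\mathbb P(\xi>t,\xi'>t)\sim-t^2/(1+s)$.

*Upper bound.* On $[0,2]$ we have $x\log x-x+1\ge(x-1)^2/4$. Therefore

$$\Psi(s)=\int g_s\log g_s\,d\gamma-\frac{b^2}2\ge K^{\frac2{1+s}+o(1)} .$$

Insert this in (3) with a fixed $q$, and then let $q\to1$. We get $a_c(\eta,1-K)\le K^{-2/(1+\eta)+o(1)}$.

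*Lower bound.* By (6) and (7),

$$\Psi(\eta q)\le\int f_{\eta q}^2\,d\gamma-1=\kappa(q)-1\le q^2\int(f_\eta-1)^2d\gamma .$$

Take $s=\eta$, so that $f_\eta(x)=g_\eta(x+b)e^{-bx-b^2/2}$. The triangle inequality and a change of variable give

$$\int(f_\eta-1)^2d\gamma\le2(e^{b^2}-1)+2\int(g_\eta(x)-1)^2e^{-bx+b^2/2}\,d\gamma(x).$$

On $\{x\ge-1/b\}$ the exponential factor is bounded, and the complement contributes $O(b^2)$. By (19), the right side is at most $K^{2/(1+\eta)+o(1)}$. Since $J(q)\ge q^2/4$, we conclude that $a_c(\eta,1-K)\ge K^{-2/(1+\eta)+o(1)}$. ∎

## Appendix: reduction to the centred matrix

Suppose that an estimator based on the uncentred genotypes is consistent at two values of $\eta$, uniformly in $\mu$. It remains consistent if $\mu\sim\mathcal N(0,\sigma_N^2I)$, independently of everything else.

For fixed $N$, as $\sigma_N\to\infty$, the joint law of the centred matrix and the vector of column means approaches $\mathbb M_\eta\otimes\mathcal N(0,\sigma_N^2I)$ in total variation. Choose $\sigma_N$ so that this distance is at most $1/N$ at both values of $\eta$. Replacing the column means by an independent draw from $\mathcal N(0,\sigma_N^2I)$ gives a randomized function of the centred matrix that is consistent at both values.
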